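# Errors in Learned Odds Need Not Accumulate: Likelihood Ratio Inference at Every Sample Size from One Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

In likelihood-free inference, a classifier is often trained on single observations and its log odds are summed over a sample of size $n$. Its errors are summed too, so a larger sample appears to demand a better classifier. We show that it does not.

For simulators that are analytic in their parameters and satisfy a moment condition, we give a convex refitting step that applies to *any* classifier with excess cross entropy at most $\delta$. The result reproduces the exact likelihood ratio statistic with relative error $\delta^{1/2-o(1)}$, uniformly in the sample size, the true parameter and the null hypothesis. We assume neither identifiability nor a nonsingular Fisher information, and the data space is arbitrary.

As a consequence, any consistent classifier, however slowly it learns, yields confidence sets with asymptotically exact coverage and the power of the likelihood ratio test. This holds uniformly over the parameter space and takes $n(\log n)^{O(1)}$ simulations, all drawn before the data are seen. The exponent $1/2$ is optimal, the number of simulations is optimal in $n$ up to logarithms, and the result fails for simulators that are only infinitely differentiable.

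## 1. Introduction

Likelihood ratio tests, and the confidence sets obtained by inverting them, are standard tools in the physical sciences. When a model is available only as a simulator, the likelihood ratio has to be learned. The ACORE method of Dalmasso, Izbicki and Lee (2020) trains a classifier to separate simulator output from a reference distribution. It inserts the learned odds into the likelihood ratio statistic and estimates critical values from further simulations.

In their experiments, a lower cross entropy went together with higher power. They left a theory of this relation to future work. The main obstacle to such a theory is the sample size. Cross entropy measures an average error on one observation, while the test adds $n$ errors and must resolve distributions at distance $n^{-1/2}$. Good critical values do not remove the obstacle: with an arbitrarily accurate classifier and exact critical values, the power of ACORE at a fixed alternative can tend to zero (Section 4).

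We show that the lost power can be recovered without retraining. There are three contributions:

1. a refitted *test statistic* whose distance from the exact likelihood ratio statistic is bounded in terms of the excess cross entropy, with no dependence on $n$ (Theorem 3.2);
2. a *Neyman construction* that recovers the exact likelihood ratio confidence set from a nearly linear number of simulations, including at and near singular parameters (Theorems 3.3 and 3.4);
3. *lower bounds* on the error and on the number of simulations, and a counterexample without analyticity (Proposition 4.1).

All proofs are in the Supplementary Material.

### 1.1 Related Work

Dalmasso et al. (2020) prove that the power of ACORE converges to that of the likelihood ratio test when the parameter space is finite and $n$ is fixed. Dalmasso et al. (2024) control the power of a Bayes factor statistic, on average over the null value, through an integrated odds loss. Cranmer et al. (2015) use additional simulations to calibrate a classifier's output.

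The closest work on accumulating errors is that of Jiang, Wang and Yang (2025). They center a learned score by regression, which reduces its accumulated squared error from order $n^2$ to order $n$. Their method starts from an estimate of the score itself, localized around the observed data, and targets the posterior. Wehenkel et al. (2026) train pooled embeddings on very small sets. They show that a fixed embedding dimension suffices when the likelihood is, or is well approximated by, an exponential family. Transfer across sample sizes for point estimation is studied in arXiv:2612.21119.

Several of our ingredients are known. Fitting an auxiliary likelihood at each parameter value comes from indirect inference (Gallant and Tauchen, 1996; Gallant and McCulloch, 2009). Our refit is a regularized information projection (Barron and Sheu, 1991), with a truncated form of the loss of Nguyen et al. (2010). Its analysis follows the Galerkin stability argument of numerical analysis. Dividing a log-likelihood ratio by a monomial after resolving singularities is the method of Watanabe (2009). Our critical values are justified by the coupling of Bickel and Freedman (1981).

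**Novelty.** To my knowledge, no earlier result turns a bound on cross entropy into a guarantee for the likelihood ratio statistic that is uniform in $n$. The classifier here may be discontinuous in the parameter, and arbitrarily wrong at the true value. Nothing is assumed about its derivatives.

**Notation.** The parameter space is $\Theta=[-1,1]^d$, with uniform distribution $\pi$. The simulator draws from $F_\theta$ on a measurable space $\mathcal X$, and $G$ is the reference distribution. Put $r_\theta=dF_\theta/dG$ and $\ell_\theta=\log r_\theta$. The data $\mathcal D=(X_1,\dots,X_n)$ are i.i.d. We write $Q(f)$ for $\int f\,dQ$. The tensor Legendre polynomials $P_j$, $j\in\mathbb N_0^d$, are normalized in $L^2(\pi)$.

## 2. Exact Inference as a Benchmark

**Likelihood ratio statistic.** Let
$$\Lambda(\theta_0)=\sum_{i=1}^n\ell_{\theta_0}(X_i)-\sup_{\theta\in\Theta}\sum_{i=1}^n\ell_\theta(X_i)\le 0 .$$
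We measure the error of an approximation $\tau$ by
$$\mathrm{Err}_n=\sup_{\theta_0\in\Theta}\frac{|\tau(\theta_0)-\Lambda(\theta_0)|}{1+|\Lambda(\theta_0)|}.$$
For a composite null, put $\Lambda(\Theta_0)=\sup_{\Theta_0}\Lambda$ and $\tau(\Theta_0)=\sup_{\Theta_0}\tau$. If $\mathrm{Err}_n\le1$, taking suprema gives
$$|\tau(\Theta_0)-\Lambda(\Theta_0)|\le \mathrm{Err}_n\,(1+|\Lambda(\Theta_0)|)$$
for all nonempty $\Theta_0\subset\Theta$. So $\mathrm{Err}_n$ also controls every profile likelihood ratio.

**Confidence sets.** Let $c_\alpha(\theta_0)$ be the lower $(1-\alpha)$-quantile of $|\Lambda(\theta_0)|$ under $\theta_0$. The exact confidence set and a slight enlargement of it are
$$R_\alpha=\{\theta_0:|\Lambda(\theta_0)|\le c_\alpha(\theta_0)\},\qquad R_\alpha^\zeta=\{\theta_0:|\Lambda(\theta_0)|\le c_{\alpha-\zeta}(\theta_0)+\zeta\}.$$
The set $R_\alpha$ has coverage at least $1-\alpha$ for every $n$, whether or not Wilks' theorem applies.

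## 3. Refitted ACORE

### 3.1 Hypothesis Testing via Refitted Odds

**The simulator.** We make one assumption.

**Assumption 3.1.** There are an open convex set $\mathcal U\subset\mathbb C^d$ containing $\Theta$ and a measurable function $H\ge1$, with $G(H^q)<\infty$ for all $q$, such that the following holds for every $x$. The map $\theta\mapsto r_\theta(x)$ extends holomorphically to $\mathcal U$, with $|r_z(x)|\le H(x)$ on $\mathcal U$ and $r_\theta(x)\ge1/H(x)$ on $\Theta$.

After rescaling the parameter, this covers both toy simulators of Dalmasso et al. (2020), with $H(x)=Ce^{C|x|}$. For $\mathrm{Poisson}(100+\theta)$ take $G=\mathrm{Poisson}(110)$. For the mixture $\frac12N(-\theta,1)+\frac12N(\theta,1)$, which is singular at $0$, take $G=N(0,1)$.

The assumption also survives any parameter-free processing of a standard Borel latent variable. The new ratio and envelope are conditional expectations of the old ones, and the lower bound follows from Jensen's inequality. An analytic event generator that satisfies the assumption may therefore be followed by an arbitrary detector simulation.

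**The classifier.** Draw $\theta\sim\pi$ and $Y\sim\mathrm{Ber}(1/2)$ independently. Draw $X\sim F_\theta$ if $Y=1$ and $X\sim G$ otherwise. The log odds of $Y=1$ given $(\theta,X)$ are $\ell_\theta(X)$.

A classifier is any measurable function $\hat\ell_\theta(x)$. Its *excess cross entropy* is its expected logistic loss minus that of $\ell$. We condition on its training sample.

**Refitting.** Call $(\delta,M)$ *admissible* if
$$0<\delta\le e^{-2},\qquad M\ge\log(1/\delta),\qquad G(H>M)\le\delta^2.$$
For any $\gamma>0$, the choice $M=\delta^{-\gamma}$ is admissible for all small $\delta$. If $H$ is bounded, so is $M=\log(1/\delta)$.

Define $\psi$ by $\psi(0)=\psi'(0)=1$ and $\psi''(t)=\min\{\max\{e^t,1/M\},M\}$. Thus $\psi(t)=e^t$ for $|t|\le\log M$.

> **Algorithm 1** (Refit the odds for sample size $n$).
> Set $L=\lceil M^4\rceil$, $L'=\lceil\log^2(n/\delta)\rceil$ and $N=\lceil (L'+1)^{3d}n/\delta+\delta^{-2}\rceil$.
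>
> 1. Let $\bar\ell$ be $\hat\ell$ clipped to $[-\log M,\log M]$. Form the $K=(L+1)^d$ features
> $$\phi_j(x)=\int\bar\ell_\theta(x)P_j(\theta)\,\pi(d\theta),\qquad |j|_\infty\le L.$$
> 2. Draw $\theta_i\sim\pi$ and $X_i'\sim F_{\theta_i}$ for $i\le N$. Estimate $m_\theta=F_\theta(\phi)$ by
> $$\hat m_\theta=\sum_{|j|_\infty\le L'}P_j(\theta)\,\frac1N\sum_{i=1}^NP_j(\theta_i)\phi(X_i').$$
> 3. Let $\mu$ be the empirical measure of $N$ draws from $G$. Put
> $$A(\lambda)=\mu\big(\psi(\lambda\cdot\phi)\big)+\tfrac\delta2|\lambda|^2,\qquad \lambda_\theta=\arg\max_{\lambda\in\mathbb R^K}\{\lambda\cdot\hat m_\theta-A(\lambda)\}.$$
> 4. **Return** $\tilde\ell_\theta(x)=\lambda_\theta\cdot\phi(x)-A(\lambda_\theta)$.

Write $\mathcal T'$ for the draws in steps 2 and 3. Our statistic is the ACORE statistic of the refitted odds:
$$\tau(\theta_0)=\sum_{i=1}^n\tilde\ell_{\theta_0}(X_i)-\sup_{\theta\in\Theta}\sum_{i=1}^n\tilde\ell_\theta(X_i).$$

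Let $\bar\phi$ be the sample mean of the features. Let $D_A(\lambda,\lambda')=A(\lambda)-A(\lambda')-\nabla A(\lambda')\cdot(\lambda-\lambda')$ be the Bregman divergence of $A$. Since $\nabla A(\lambda_{\theta_0})=\hat m_{\theta_0}$,
$$\sum_{i=1}^n(\tilde\ell_\theta-\tilde\ell_{\theta_0})(X_i)=n(\lambda_\theta-\lambda_{\theta_0})\cdot(\bar\phi-\hat m_{\theta_0})-nD_A(\lambda_\theta,\lambda_{\theta_0}).\tag{1}$$
Under $\theta_0$, this is a nearly centered sum minus a divergence, just like a true log-likelihood ratio. That structure holds however poor the features are.

**Theoretical guarantees.**

**Theorem 3.2.** *Under Assumption 3.1 there are constants $C,\kappa$, depending only on the objects in that assumption, such that the following holds. For every admissible $(\delta,M)$, every classifier with excess cross entropy at most $\delta$, every $n\ge1$ and every $\theta\in\Theta$,*
$$\mathbb E_\theta\min\{1,\mathrm{Err}_n\}\le CM^\kappa\sqrt\delta .$$
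*The expectation is over $\mathcal D$ and $\mathcal T'$.*

With the choices of $M$ above, the bound is $C_\epsilon\delta^{1/2-\epsilon}$ for every $\epsilon>0$. When $H$ is bounded it is $C\sqrt\delta\log^\kappa(1/\delta)$.

### 3.2 Confidence Sets

Near a singularity, the critical value can vary on scales that shrink with $n$. We therefore pool the law of the centered feature mean across nearby parameters, instead of pooling critical values. Define
$$T(z;\theta_0)=\sup_{\theta\in\Theta}\{\sqrt n\,(\lambda_\theta-\lambda_{\theta_0})\cdot z-nD_A(\lambda_\theta,\lambda_{\theta_0})\}.$$
By (1), $|\tau(\theta_0)|=T(\sqrt n(\bar\phi-\hat m_{\theta_0});\theta_0)$.

> **Algorithm 2** (Confidence set at level $1-\alpha$ with tolerance $\zeta$).
>
> 1. Choose a finite grid such that each $\theta_0\in\Theta$ is within $\delta^2$ of a node $\theta_0^\circ$.
> 2. At each node $v$, simulate $J$ data sets of size $n$. From their feature means form $z_{v,j}=\sqrt n(\bar\phi_{v,j}-\hat m_v)$.
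> 3. Let $\hat c(\theta_0)$ be $\zeta/2$ plus the empirical $(1-\alpha+\zeta/2)$-quantile of $T(z_{\theta_0^\circ,j};\theta_0)$, $j\le J$.
> 4. **Return** $\hat R=\{\theta_0:|\tau(\theta_0)|\le\hat c(\theta_0)\}$.

**Theorem 3.3.** *Suppose Assumption 3.1 holds, $\alpha\in(0,1)$ and $\zeta\in(0,\alpha/2)$. There are an admissible pair $(\delta,M)$ and an integer $J$, none depending on $n$, such that for every classifier with excess cross entropy at most $\delta$,*
$$\inf_{n\ge1}\ \inf_{\theta\in\Theta}\ \mathbb P_\theta\big(R_\alpha\subset\hat R\subset R_\alpha^\zeta\big)\ge1-\zeta .$$
*In particular, the coverage is always at least $1-\alpha-\zeta$. The two algorithms use at most $C'n\log^{6d}(2n)$ simulated observations, where $C'$ does not depend on $n$.*

The probability here is over the data and the simulations. Letting $\zeta$ decrease gives the following.

**Theorem 3.4.** *Suppose Assumption 3.1 holds, the $F_\theta$ are not all equal, and $0<\alpha<1/2$. Take any learning algorithm whose excess cross entropy tends to zero in probability as its training sample grows. There is a tuning sequence for which training and Algorithms 1 and 2 together use $O(n\log^{6d+1}n)$ simulated observations, and*
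$$\sup_{\theta}\big|\mathbb P_\theta(\theta\in\hat R)-(1-\alpha)\big|\to0,\qquad \sup_{\theta,\theta_0}\mathbb P_\theta\big(\theta_0\in\hat R\,\triangle\,R_\alpha\big)\to0 .$$

The second limit says that the test makes the same decision as the exact likelihood ratio test with probability tending to one, uniformly over nulls and alternatives.

## 4. Toy Examples

Four examples show what cannot be improved. In the first three, $d=1$ and $G=N(0,1)$. Call a statistic *classifier-based* if it sees each $X_i$ only through the function $\theta\mapsto\hat\ell_\theta(X_i)$. It may use unlimited simulations. Below, $c$ and $C$ are positive absolute constants.

**Proposition 4.1.**

(a) *(Plain ACORE fails.) Let $F_\theta=N(\theta,1)$ and $u\in(0,1/4)$. For some classifier with excess cross entropy at most $Cu^2$, the level-$\alpha$ ACORE test of $\theta=0$, with its exact critical value, has power tending to $0$ at $\theta=u$.*

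(b) *(The exponent $1/2$ is optimal.) Let $F_\theta=N(\theta,1)$ and $\delta\le1/64$. For some classifier with excess cross entropy at most $\delta$, every classifier-based statistic has $\mathbb E_0\min\{1,\mathrm{Err}_1\}\ge c\sqrt\delta$.*

(c) *(Linearly many simulations are needed.) Consider any procedure that is given the data, a classifier with excess cross entropy at most $\delta$, and $N\ge1$ adaptive simulator calls. For some simulator $N(\theta+u,1)$ with $|u|\le1$, and some such classifier,*
$$\sup_\theta\mathbb E_\theta\min\{1,\mathrm{Err}_n\}\ge c\min\{1,\sqrt{n\delta},\sqrt{n/N}\}.$$

(d) *(Smoothness is not enough.) There is a simulator with $1/2\le r_\theta\le3/2$, and with each $\theta$-derivative of $r_\theta(x)$ uniformly bounded, that has the following property. For every $\delta>0$, some classifier with excess cross entropy at most $\delta$ forces every classifier-based statistic to satisfy*
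$$\liminf_{n\to\infty}\ \sup_\theta\mathbb E_\theta\min\{1,\mathrm{Err}_n\}\ge1/3.$$

## 5. Conclusions

For analytic simulators, the accuracy required of a classifier is set by the tolerated error in the final inference and does not depend on the amount of data. The extra simulations needed for a larger sample go into a linear regression, a convex fit and the critical values. Their number is nearly linear in $n$. This supports selecting classifiers by cross entropy, provided that the odds are then refitted.

The results have limits. The constants depend on the simulator through a resolution of singularities and are not explicit. The tuning requires an upper bound on the excess cross entropy. The number of features is exponential in $d$, and the cost of maximizing over $\Theta$ is not addressed.

## References

- Barron, A. and Sheu, C. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* 19.
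- Bickel, P. and Freedman, D. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9.
- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Cranmer, K., Pavez, J. and Louppe, G. (2015). Approximating likelihood ratios with calibrated discriminative classifiers. arXiv:1506.02169.
- Dalmasso, N., Izbicki, R. and Lee, A. B. (2020). Confidence sets and hypothesis testing in a likelihood-free inference setting. *ICML*. arXiv:2002.10399.
- Dalmasso, N., Masserano, L., Zhao, D., Izbicki, R. and Lee, A. B. (2024). Likelihood-free frequentist inference. *Electron. J. Stat.* 18. arXiv:2107.03920.
- Gallant, A. R. and McCulloch, R. (2009). On the determination of general scientific models with application to asset pricing. *JASA* 104.
- Gallant, A. R. and Tauchen, G. (1996). Which moments to match? *Econometric Theory* 12.
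- Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. Math.* 79.
- Jiang, H., Wang, Y. and Yang, Y. (2025). Simulation-based inference via Langevin dynamics with score matching. arXiv:2509.03853.
- *Neural estimation with Deep Sets: sample-size transfer and statistical efficiency* (2026). arXiv:2612.21119.
- Nguyen, X., Wainwright, M. and Jordan, M. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory* 56.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
- Wehenkel, A., Kagan, M., Heinrich, L. and Pollard, C. (2026). It just takes two: scaling amortized inference to large sets. arXiv:2605.07972.

---

# Supplementary Material

Constants $c,C,\kappa$ depend only on the objects in Assumption 3.1 and may change from line to line. We write $a\lesssim b$ for $a\le CM^\kappa b$. Put
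$$h(\theta,\theta')=\|r_\theta-r_{\theta'}\|_{L^2(G)},$$
and let $\ell(x)$ and $r(x)$ denote the functions $\theta\mapsto\ell_\theta(x)$ and $\theta\mapsto r_\theta(x)$. By Cauchy's estimates, each derivative of $r(x)$ on $\Theta$ is at most $CH(x)$. Hence each derivative of $\ell(x)$ is at most a constant times a power of $H(x)$.

## A. A Linear Representation of Analytic Models

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1988, Section 4).

> Let $f\not\equiv0$ be real analytic on a connected open set $O\subset\mathbb R^k$. There are a $k$-dimensional real analytic manifold and a proper surjective analytic map $g$ from it onto $O$ such that, in suitable coordinates centered at any given point, $f\circ g$ is a monomial times a nonvanishing analytic function.

Call a function *smooth* on $\Theta$ if it extends to a $C^\infty$ function on a neighborhood. Call it *$h$-Lipschitz* if $|f(\theta)-f(\theta')|\le C_f\,h(\theta,\theta')$ for some finite $C_f$. The next lemma bounds $C_f$ by finitely many derivatives of $f$.

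**Lemma A.1.** *There are $s_0$ and $C$ such that every smooth $h$-Lipschitz function $f$ satisfies*
$$|f(\theta)-f(\theta')|\le C\|f\|_{C^{s_0}(\Theta)}\,h(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta.$$

*Proof.* The claim is trivial for pairs with $h=0$, so suppose $h\not\equiv0$. By dominated convergence, $h^2$ extends to a nonnegative analytic function on an open cube containing $\Theta^2$. Resolve the product
$$h^2(\theta,\theta')\prod_{i=1}^d(1-\theta_i^2)(1-\theta_i'^2).$$
By unique factorization of analytic germs, each factor, composed with $g$, is locally a monomial times a nonvanishing function. Cover the compact set $g^{-1}(\Theta^2)$ by the interiors of finitely many closed coordinate cubes on which this holds.

Take a pair in the interior of $\Theta^2$ and a preimage of it inside one of these cubes. The preimage lies in a closed orthant $Q$ of the cube. The pullbacks of $1-\theta_i^2$ and $1-\theta_i'^2$ have constant sign on the interior of $Q$, and they are positive near the preimage. Hence $g(Q)\subset\Theta^2$.

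Rescale and reflect so that $Q=[0,1]^{2d}$. Since $h^2\circ g\ge0$ on the whole cube, its monomial has even exponents. So $cz^a\le h(g(z))\le Cz^a$ on $Q$ for some multi-index $a$.

Write $g(z)=(\theta(z),\theta'(z))$ and $F(z)=f(\theta(z))-f(\theta'(z))$. As $f$ is $h$-Lipschitz, $F=O(z^a)$ on $Q$. Therefore $\partial_i^jF$ vanishes on the face $\{z_i=0\}$ for $j<a_i$, and so do its derivatives along that face. Taylor's formula, applied to one variable after another, gives
$$|F(z)|\le z^a\sup_Q|\partial^aF|\le C\|f\|_{C^{|a|}(\Theta)}\,h(g(z)).$$
There are finitely many orthants, so we can take $s_0$ to be the largest $|a|$. Boundary pairs follow by continuity. ∎

Let $\mathcal W$ be the $L^2$ Sobolev space of order $s=s_0+d$ on $\Theta$. It embeds continuously in $C^{s_0}(\Theta)$. Unmarked norms $\|\cdot\|$ and inner products are those of $\mathcal W$.

**Lemma A.2.** *There are elements $\Gamma_\theta\in\mathcal W$ such that, for all $\theta,\theta'$ and all $x$ outside one $G$-null set, with $h=h(\theta,\theta')$,*
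$$\ell_\theta(x)=\langle\Gamma_\theta,\ell(x)\rangle,\qquad\|\Gamma_\theta\|\le C,\qquad\|\Gamma_\theta-\Gamma_{\theta'}\|\le Ch,$$
$$|r_\theta-r_{\theta'}|\le CHh,\qquad|\ell_\theta-\ell_{\theta'}|\le CH^2h.$$
*Moreover $ch^2\le\mathrm{KL}(F_\theta\|F_{\theta'})\le\chi^2(F_\theta\|F_{\theta'})\le Ch^2$.*

*Proof.* For a measurable set $E$, the function $\theta\mapsto F_\theta(E)$ is smooth and $h$-Lipschitz. Its $C^{s_0}$ norm is at most $C\int_EH\,dG$. Lemma A.1 gives
$$\Big|\int_E(r_\theta-r_{\theta'})\,dG\Big|\le Ch\int_EH\,dG\qquad\text{for all }E.$$
So $|r_\theta-r_{\theta'}|\le CHh$ almost everywhere. By continuity, one null set for the rational pairs serves for all pairs. The bound for $\ell$ follows from $r\ge1/H$.

Let $\mathcal W_0$ be the closure in $\mathcal W$ of the linear space of smooth $h$-Lipschitz functions. It contains $\ell(x)$ for almost every $x$. Let $\Gamma_\theta\in\mathcal W_0$ be the Riesz representer of evaluation at $\theta$ on $\mathcal W_0$. The embedding and Lemma A.1 give the bounds on $\Gamma$.

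Finally put $u=r_\theta-r_{\theta'}$. Then $\chi^2\le G(Hu^2)\le Ch^2$, and
$$\mathrm{KL}\ge G\big((\sqrt{r_\theta}-\sqrt{r_{\theta'}})^2\big)\ge\tfrac14G(u^2/H).$$
By Cauchy–Schwarz, $h^4\le G(u^2/H)\,G(Hu^2)\le Ch^2\,G(u^2/H)$. This gives the lower bound. ∎

## B. Features and Simulation Error

Let $\Pi_L$ be the $L^2(\pi)$ projection onto polynomials of degree at most $L$ in each variable. We use two standard facts.

**(P1)** We have $\sup_\Theta\sum_{|j|_\infty\le L}P_j^2=(L+1)^{2d}$. With Markov's inequality for derivatives of polynomials, this gives $\|\Pi_Lf\|\le CL^{C}\|f\|_{L^2(\pi)}$.

**(P2)** Suppose $f$ is holomorphic and bounded by $b$ within distance $\rho\le1$ of $\Theta$. Its Chebyshev coefficients are then at most $2^db\,e^{-c\rho|j|_1}$. Summing the tail of that expansion, and applying (P1) to the tail, gives $\|f-\Pi_Lf\|\le Cb\,(L/\rho)^Ce^{-c\rho L}$.

Admissibility and Cauchy–Schwarz give, for each fixed $q$,
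$$G(H^q\mathbf 1\{H>M\})\le C_q\delta.\tag{2}$$
By Bessel's inequality, $|\phi(x)|\le\log M$.

Define
$$e(x)=\Pi_L\bar\ell(x)-\ell(x),\qquad a_\theta=(\langle\Gamma_\theta,P_j\rangle)_{|j|_\infty\le L},\qquad\mathcal E=\|e\|+H^5\mathbf 1\{H>M\}.$$
Lemma A.2 and (P1) give
$$a_\theta\cdot\phi=\ell_\theta+\langle\Gamma_\theta,e\rangle,\qquad|a_\theta|\lesssim1,\qquad|a_\theta-a_{\theta'}|\lesssim h(\theta,\theta').\tag{3}$$

**Lemma B.1.** $G(H\mathcal E^2)\lesssim\delta$.

*Proof.* On $\{H>M\}$ we have $\mathcal E\lesssim H^C$, so (2) applies.

Let $\sigma$ be the logistic function. By Pinsker's inequality,
$$\iint(\sigma(\hat\ell)-\sigma(\ell))^2\,d\pi\,dG\le\delta.$$
On $\{H\le M\}$ we have $|\ell_\theta|\le\log M$, so clipping does not increase the integrand. Since $\sigma'\ge1/(4M)$ on $[-\log M,\log M]$,
$$\int_{\{H\le M\}}\|\bar\ell(x)-\ell(x)\|_{L^2(\pi)}^2\,dG\le16M^2\delta .$$

If $H(x)\le M$ and $|z-\theta|\le c/M^2$, Cauchy's estimates give $|r_z(x)-r_\theta(x)|\le r_\theta(x)/2$. So $\ell(x)$ is holomorphic and bounded by $1+\log M$ within distance $c/M^2$ of $\Theta$. By (P2) and $M\ge\log(1/\delta)$,
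$$\|\ell(x)-\Pi_L\ell(x)\|\lesssim e^{-cM^2}\le C\delta.$$
With (P1), this gives $\|e(x)\|\lesssim\|\bar\ell(x)-\ell(x)\|_{L^2(\pi)}+\delta$ on $\{H\le M\}$. Square and integrate. ∎

Let $\Sigma=G(\phi\phi^\top)+\delta I$, with dual norms $|\lambda|_\Sigma=|\Sigma^{1/2}\lambda|$ and $|v|_*=|\Sigma^{-1/2}v|$. We have $G(|\phi|_*^2)\le K$ and $|\phi|_*^2\lesssim1/\delta$. Splitting at $H=M$ and using (2),
$$G(H^2|\phi|_*^2)\lesssim1.\tag{4}$$
Put $k_{\theta,\theta'}=r_\theta-r_{\theta'}-r_{\theta'}(\ell_\theta-\ell_{\theta'})$, so that $G(k_{\theta,\theta'})=\mathrm{KL}(F_{\theta'}\|F_\theta)$.

**Lemma B.2.** *The event $\Omega=\{\Sigma/2\preceq\mu(\phi\phi^\top)+\delta I\preceq2\Sigma\}$ satisfies $\mathbb P(\Omega^c)\lesssim\delta$. There is a function $U\ge1$ of $\mathcal T'$, with $\mathbb EU^2\lesssim1$, such that for all $\theta,\theta'$,*
$$|\hat m_\theta-m_\theta|_*+|\mu(r_\theta\phi)-m_\theta|_*\le U\sqrt{\delta/n},$$
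$$\mu(\mathcal E^2)\le U^2\delta,\qquad|(\mu-G)(k_{\theta,\theta'})|\le U\sqrt\delta\,h^2(\theta,\theta').$$

*Proof.* The matrix $\Sigma^{-1/2}(\mu-G)(\phi\phi^\top)\Sigma^{-1/2}$ has expected squared Frobenius norm at most $G(|\phi|_*^4)/N\lesssim1/(\delta N)\le\delta$. Markov's inequality gives the claim about $\Omega$.

For the other claims, we bound the second moment of each normalized supremum. We then take $U$ to be one plus their sum.

*Regression.* The mean of $\hat m$ is $\Pi_{L'}m$. If $|\lambda|_\Sigma\le1$, then $z\mapsto G(r_z\,\lambda\cdot\phi)$ is holomorphic on $\mathcal U$ and bounded by $\|H\|_{L^2(G)}$. By (P2),
$$\sup_\theta|\mathbb E\hat m_\theta-m_\theta|_*\le Ce^{-cL'}\le C\sqrt{\delta/n}.$$
By Cauchy–Schwarz over $j$, (P1) and (4),
$$\mathbb E\sup_\theta|\hat m_\theta-\mathbb E\hat m_\theta|_*^2\le(L'+1)^{3d}\,G(H|\phi|_*^2)/N\lesssim\delta/n.$$

*Reference sample.* The element $r(x)\otimes\Sigma^{-1/2}\phi(x)$ of $\mathcal W\otimes\mathbb R^K$ has second moment $\lesssim1$ by (4). Its empirical mean thus has mean squared error $\lesssim1/N\le\delta/n$. Evaluation at $\theta$ is uniformly bounded on $\mathcal W$, which handles $\mu(r_\theta\phi)-m_\theta$. Lemma B.1 handles $\mu(\mathcal E^2)$.

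*Divergences.* By Taylor's formula,
$$k_{\theta,\theta'}(x)=\varpi_{\theta,\theta'}(x)\,\langle\Gamma_\theta-\Gamma_{\theta'},\ell(x)\rangle^2,\qquad\varpi_{\theta,\theta'}=\int_0^1(1-t)e^{t\ell_\theta+(1-t)\ell_{\theta'}}dt .$$
Regard $\varpi(x)$ as an element of the Sobolev space of order $2d$ on $\Theta^2$, where evaluations are uniformly bounded. The Hilbert tensor $\Xi(x)=\varpi(x)\otimes\ell(x)\otimes\ell(x)$ has norm at most $CH(x)^C$. Hence $(\mu-G)(\Xi)$ has mean squared norm at most $C/N\le C\delta$. Finally, $|(\mu-G)(k_{\theta,\theta'})|$ is at most $Ch^2$ times that norm. ∎

## C. Proof of Theorem 3.2

Let $\theta_*$ be the true parameter, and abbreviate the index $\theta_*$ to $*$. For another parameter $\theta$, write $\Delta a=a_\theta-a_*$, and similarly for other quantities. Put
$$h=h(\theta,\theta_*),\qquad b=h+n^{-1/2}.$$

Work on $\Omega$. There $\Sigma/(2M)\preceq\nabla^2A\preceq2M\Sigma$, and
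$$|\lambda-\lambda'|_\Sigma\le2M|\nabla A(\lambda)-\nabla A(\lambda')|_*,\qquad|\mu(f\phi)|_*\le\sqrt{2\mu(f^2)}.\tag{5}$$
Since $\psi''$ is bounded by $M$ and is $M$-Lipschitz,
$$|\psi'(v+y)-\psi'(v)-\psi'(v'+y')+\psi'(v')|\le M|y-y'|+M|y'|\,|v-v'|.\tag{6}$$

**Step 1: the refitted coefficients.** Let $w_\theta=\lambda_\theta-a_\theta$. We claim that
$$|w_\theta|_\Sigma\lesssim U\sqrt\delta,\qquad|\Delta w|_\Sigma\lesssim U\sqrt\delta\,b,\qquad|\Delta\lambda|_\Sigma\lesssim Ub.\tag{7}$$

Put $q_\theta=r_\theta-\psi'(a_\theta\cdot\phi)$. Then
$$|q_\theta|\lesssim\mathcal E,\qquad|\Delta q|\lesssim h\,\mathcal E.$$
On $\{H\le M\}$ this follows from $r_\theta=\psi'(\ell_\theta)$, (3), (6) and $|\Delta\ell|\lesssim h$. On $\{H>M\}$ it follows by bounding the two terms of $q_\theta$ separately, using Lemma A.2 and (3).

Consider the residual
$$\xi_\theta=\nabla A(\lambda_\theta)-\nabla A(a_\theta)=\big(\hat m_\theta-\mu(r_\theta\phi)\big)+\mu(q_\theta\phi)-\delta a_\theta .$$
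Lemma B.2, (5) and $|\delta v|_*\le\sqrt\delta\,|v|$ give
$$|\xi_\theta|_*\lesssim U\sqrt\delta,\qquad|\Delta\xi|_*\lesssim U\sqrt\delta\,b.$$
The first bound in (7) now follows from (5). Next,
$$\nabla A(a_\theta+w_\theta)-\nabla A(a_\theta+w_*)=\Delta\xi-\big[\nabla A(a_\theta+w_*)-\nabla A(a_\theta)-\nabla A(a_*+w_*)+\nabla A(a_*)\big].$$
The ridge terms in the bracket cancel. By (6), the bracket equals $\mu(f\phi)$ for a function $f$ with
$$|f|\le M|w_*\cdot\phi|\,|\Delta a\cdot\phi|\lesssim h\,|w_*\cdot\phi|.$$
Its dual norm is therefore $\lesssim hU\sqrt\delta$, and (5) gives the second bound in (7). The third follows from $|\Delta a|_\Sigma\lesssim h$.

**Step 2: the drift.** We claim that
$$|D_A(\lambda_\theta,\lambda_*)-\mathrm{KL}(F_*\|F_\theta)|\lesssim U^2\sqrt\delta\,b^2.\tag{8}$$

Let $\omega(u,v)=\int_0^1(1-t)\psi''(v+t(u-v))\,dt$. This function is bounded by $M$ and is $M$-Lipschitz in each argument. We have
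$$D_A(\lambda_\theta,\lambda_*)=\mu\big(\omega(\lambda_\theta\cdot\phi,\lambda_*\cdot\phi)\,(\Delta\lambda\cdot\phi)^2\big)+\tfrac\delta2|\Delta\lambda|^2.$$
We make four replacements in turn.

1. Replace $\Delta\lambda$ by $\Delta a$ in both squares. By Cauchy–Schwarz and (7), the change is $\lesssim|\Delta w|_\Sigma(|\Delta\lambda|_\Sigma+|\Delta a|_\Sigma)\lesssim U^2\sqrt\delta\,b^2$.
2. Replace the weight by $\omega(a_\theta\cdot\phi,a_*\cdot\phi)$ and drop the ridge term. Since $|\Delta a\cdot\phi|\lesssim h$ everywhere, the change is $\lesssim h^2(|w_\theta|_\Sigma+|w_*|_\Sigma+\delta)\lesssim U\sqrt\delta\,h^2$.
3. Replace the integrand by $k_{\theta,\theta_*}$. On $\{H\le M\}$ we have $k_{\theta,\theta_*}=\omega(\ell_\theta,\ell_*)(\Delta\ell)^2$, so by (3) the two integrands differ by $\lesssim h^2\|e\|$. On $\{H>M\}$ both are $\lesssim h^2H^5$. The change is $\lesssim h^2\mu(\mathcal E)\le U\sqrt\delta\,h^2$.
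4. Replace $\mu$ by $G$. By Lemma B.2, the change is at most $U\sqrt\delta\,h^2$.

This proves (8).

**Step 3: the fluctuations.** Let $\nu f=n^{-1/2}\sum_i(f(X_i)-F_*(f))$, also for vector-valued $f$. Put
$$Z=1+\|\nu\ell\|+|\nu\phi|_*+\delta^{-1/2}\|\nu e\|.$$
This variable is independent of $\mathcal T'$. By (4) and Lemma B.1, $\mathbb EZ^2\lesssim1$, uniformly in $\theta_*$ and $n$.

Let $S(\theta)=\sum_i\Delta\ell(X_i)$ and $\tilde S(\theta)=\sum_i\Delta\tilde\ell(X_i)$. By Lemma A.2,
$$S(\theta)=\sqrt n\,\langle\Delta\Gamma,\nu\ell\rangle-n\,\mathrm{KL}(F_*\|F_\theta)\le C\sqrt n\,h\|\nu\ell\|-cnh^2.\tag{9}$$
By (1) and (3),
$$\tilde S(\theta)-S(\theta)=\sqrt n\,\langle\Delta\Gamma,\nu e\rangle+\sqrt n\,\Delta w\cdot\nu\phi+n\,\Delta\lambda\cdot(m_*-\hat m_*)-n\big[D_A(\lambda_\theta,\lambda_*)-\mathrm{KL}(F_*\|F_\theta)\big].$$
By (7) and Lemma B.2, each of the first three terms is $\lesssim U^2\sqrt\delta\,Z\sqrt n\,b$ in absolute value. Combining this with (8),
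$$|\tilde S(\theta)-S(\theta)|\lesssim U^2\sqrt\delta\,(Z^2+nh^2)\qquad\text{for all }\theta.\tag{10}$$

**Step 4: removing the sample size.** Since $\sup S\ge S(\theta_*)=0$, we have $S(\theta)\ge\Lambda(\theta)$. So (9) implies
$$nh^2\le C\big(\|\nu\ell\|^2+|\Lambda(\theta)|\big).\tag{11}$$
Substituting in (10) gives, with $\eta=CM^\kappa U^2\sqrt\delta$,
$$|\tilde S(\theta)-S(\theta)|\le\eta\,(Z^2+|\Lambda(\theta)|)\qquad\text{for all }\theta.$$

Suppose $\eta\le1$. Since $S(\theta)=\sup S-|\Lambda(\theta)|$, we get $\sup\tilde S\le\sup S+\eta Z^2$. Evaluating at a maximizer of $S$ gives $\sup\tilde S\ge\sup S-\eta Z^2$. Hence
$$|\tau(\theta)-\Lambda(\theta)|\le\eta\,(2Z^2+|\Lambda(\theta)|),$$
and $\mathrm{Err}_n\le2\eta Z^2$. If $\eta>1$, then $\min\{1,\mathrm{Err}_n\}\le2\eta Z^2$ holds trivially. Therefore, on $\Omega$ and for every $\theta_*$,
$$\mathbb E_{\theta_*}\big[\min\{1,\mathrm{Err}_n\}\mid\mathcal T'\big]\lesssim U^2\sqrt\delta.\tag{12}$$
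Take expectations and apply Lemma B.2. ∎

## D. Proofs for the Confidence Sets

**Proof of Theorem 3.3.** Take $M=\delta^{-\gamma}$. Only finitely many exponents $\kappa$ occur below, so we can choose $\gamma$ small enough that every quantity $\lesssim\delta^{1/4}$ tends to zero with $\delta$. Write $o(1)$ for a bound that tends to zero with $\delta$, uniformly in $n$, the parameters and the classifier.

The event $\Omega'=\Omega\cap\{U^2\le\delta^{-1/4}\}$ has probability $1-o(1)$. Condition on a sample $\mathcal T'$ in $\Omega'$. We compare four laws in Lévy distance.

*From the exact statistic to the refitted one.* By (9), $|\Lambda(\theta_0)|\le C\|\nu\ell\|^2$ under $\theta_0$. Thus $\mathbb E_{\theta_0}|\Lambda(\theta_0)|\le C$ and
$$c_{\alpha-\zeta}(\theta_0)\le2C/\alpha.\tag{13}$$
By (12), the null laws of $|\Lambda(\theta_0)|$ and $|\tau(\theta_0)|$ are at distance $o(1)$.

*From $\theta_0$ to its grid node.* We have $D_A(\lambda,\lambda')\ge|\lambda-\lambda'|_\Sigma^2/(4M)$ and $T\ge0$. So a maximizer in the definition of $T(z;\theta_0)$ satisfies $\sqrt n\,|\lambda_\theta-\lambda_{\theta_0}|_\Sigma\le4M|z|_*$. It follows that
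$$|T(z;\theta_0)-T(z';\theta_0)|\le4M\max\{|z|_*,|z'|_*\}\,|z-z'|_*.\tag{14}$$

The total variation distance between $F_{\theta_0}$ and $F_{\theta_0^\circ}$ is at most $C\delta^2$. Couple samples from the two laws by independent maximally coupled pairs $(X_i,X_i^\circ)$. Since $|\phi|_*^2\lesssim1/\delta$, we have $\mathbb E|\phi(X_i)-\phi(X_i^\circ)|_*^2\lesssim\delta$.

Put $z=\sqrt n(\bar\phi-\hat m_{\theta_0})$ and $z^\circ=\sqrt n(\bar\phi^\circ-\hat m_{\theta_0^\circ})$. Centering at the true means and using Lemma B.2 and (4),
$$\mathbb E|z-z^\circ|_*^2\lesssim U^2\delta,\qquad\mathbb E|z|_*^2+\mathbb E|z^\circ|_*^2\lesssim1.$$
By (14), the laws of $|\tau(\theta_0)|=T(z;\theta_0)$ and $T(z^\circ;\theta_0)$ are at distance $o(1)$.

*From the grid node to the empirical law.* Fix $\delta$ and $\epsilon>0$. The vector $\Sigma^{-1/2}z^\circ$ lies in $\mathbb R^K$, and its second moment has a bound that depends only on $\delta$. So some fixed ball carries mass at least $1-\epsilon$.

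By (14), that ball has a finite partition, independent of $n$ and the classifier, on whose cells every $T(\Sigma^{1/2}\,\cdot\,;\theta_0)$ varies by at most $\epsilon$. Add the complement of the ball as one more cell. By Chebyshev's inequality, for $J$ large the empirical and true cell probabilities are within $\epsilon$ in total variation at all nodes, with probability at least $1-\epsilon$. On that event, the empirical law in Algorithm 2 is within $2\epsilon$ of the law of $T(z^\circ;\theta_0)$ for every $\theta_0$.

*Conclusion.* Choose $\delta$ small and then $J$ large. With probability at least $1-\zeta/2$, the empirical law is then at distance less than $\zeta/4$ from the null law of $|\Lambda(\theta_0)|$, for all $\theta_0$. On that event,
$$c_\alpha(\theta_0)+\zeta/4\le\hat c(\theta_0)\le c_{\alpha-\zeta}(\theta_0)+3\zeta/4.$$
By (13), there is $\epsilon_0>0$, independent of $n$ and $\delta$, such that these inequalities and $\mathrm{Err}_n\le\epsilon_0$ imply $R_\alpha\subset\hat R\subset R_\alpha^\zeta$. By Theorem 3.2, $\mathbb P_\theta(\mathrm{Err}_n>\epsilon_0)\le\zeta/2$ if $\delta$ was chosen small enough.

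The number of simulated observations is $2N$, plus $Jn$ for each grid node. ∎

**Proof of Theorem 3.4.** Train the classifier on $n$ examples. Let $\zeta_n\to0$ so slowly that two things hold: the constant $C'$ of Theorem 3.3 is $O(\log n)$, and the classifier has the required accuracy with probability tending to one.

By Theorem 3.3, it remains to prove that for any sequences $\theta_n,\theta_n'$,
$$\mathbb P_{\theta_n}(\theta_n\in R_\alpha)\to1-\alpha,\qquad\mathbb P_{\theta_n'}\big(\theta_n\in R_\alpha^{\zeta_n}\setminus R_\alpha\big)\to0.\tag{15}$$
We may pass to subsequences freely. Let $Q_n$ be the distribution function of $|\Lambda(\theta_n)|$ under $\theta_n$.

*The limit law has no positive atoms.* By (9), $|\Lambda(\theta_n)|=f_n(\nu\ell)$ under $\theta_n$, where
$$f_n(v)=\sup_\theta\{\sqrt n\,\langle\Gamma_\theta-\Gamma_{\theta_n},v\rangle-n\,\mathrm{KL}(F_{\theta_n}\|F_\theta)\}.$$
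These functions are convex and vanish at $0$. The argument for (14) shows that they are uniformly Lipschitz on each ball. Since $\mathcal W$ is separable, we may assume that $f_n\to f$ uniformly on compact sets. We may also assume that $\theta_n\to\theta_\infty$.

Under a maximal coupling of $F_{\theta_n}$ and $F_{\theta_\infty}$, we have $\mathbb E\|\ell(X)-\ell(X^\circ)\|^2\to0$, because the fourth moments are bounded. The central limit theorem in $\mathcal W$ then shows that $\nu\ell$ converges in law to a centered Gaussian element $V$. So $Q_n$ converges weakly to $Q(t)=\mathbb P(f(V)\le t)$.

Gaussian measures are log-concave (Borell, 1974) and $f$ is convex, so $Q$ is log-concave. Every ball around $0$ has positive probability, so $Q>0$ on $(0,\infty)$. Hence $Q$ is continuous on $(0,\infty)$.

*The critical values stay away from zero.* Choose $\beta>0$ with $\Phi(\sqrt{2\beta})<1-\alpha$, where $\Phi$ is the standard normal distribution function. The cube is connected and the model is not constant. So for large $n$ there is $\vartheta_n$ with $n\,\mathrm{KL}(F_{\theta_n}\|F_{\vartheta_n})=\beta$.

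Put $y_n=\ell_{\vartheta_n}-\ell_{\theta_n}$. Lemma A.2 gives $|y_n|\le C_\beta H^2/\sqrt n$. Taylor's formula for $k_{\vartheta_n,\theta_n}$ then gives
$$\beta/n=\tfrac12F_{\theta_n}(y_n^2)+O(n^{-3/2}).$$
By Lyapunov's theorem, $\sum_iy_n(X_i)$ converges in law to $N(-\beta,2\beta)$. This sum is at most $|\Lambda(\theta_n)|$. Therefore $Q(\beta)\le\Phi(\sqrt{2\beta})<1-\alpha$.

*Under the null.* By the last step and (13), we may assume that $c_\alpha(\theta_n)$ and $c_{\alpha-\zeta_n}(\theta_n)$ converge to points of $[\beta,\infty)$. These are continuity points of $Q$, so the definition of a quantile forces $Q=1-\alpha$ at both. Thus
$$Q_n(c_\alpha(\theta_n))\to1-\alpha,\qquad Q_n(c_{\alpha-\zeta_n}(\theta_n)+\zeta_n)\to1-\alpha.$$
This proves the first limit in (15), and the second when $\theta_n'=\theta_n$.

*Under alternatives.* Let $h_n=h(\theta_n,\theta_n')$. If $nh_n^2$ is bounded, the likelihood ratio of the two product laws has second moment at most $(1+Ch_n^2)^n=O(1)$. Cauchy–Schwarz then transfers the second limit from $\theta_n$ to $\theta_n'$.

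If $nh_n^2\to\infty$, then (11) shows that $|\Lambda(\theta_n)|\to\infty$ in probability under $\theta_n'$. By (13), $\mathbb P_{\theta_n'}(\theta_n\in R_\alpha^{\zeta_n})\to0$. ∎

## E. Proof of Proposition 4.1

The logistic loss has second derivative at most $1/4$. So the excess cross entropy is at most $\frac18\mathbb E(\hat\ell_\theta(X)-\ell_\theta(X))^2$.

**(a)** Take $\hat\ell_\theta(x)=(\theta+u)x-(\theta+u)^2/2$, whose excess cross entropy is at most $Cu^2$. The ACORE statistic at $\theta_0=0$ is a strictly decreasing function of $|\bar X-u|$. So the test rejects when $|\bar X-u|$ exceeds its null $(1-\alpha)$-quantile, which tends to $u$. Under $\theta=u$, however, $|\bar X-u|\to0$.

**(b)** Put $u=\sqrt\delta$ and $\hat\ell_\theta(x)=\theta u\lfloor x/u\rfloor-\theta^2/2$. The excess cross entropy is at most $\delta$.

Given its auxiliary randomness, a classifier-based $\tau(0)$ is constant on each cell $[ju,(j+1)u)$. For $x\in[1/2,1]$ we have $\Lambda(0)=-x^2/2$, whose slope is at least $1/2$ in absolute value. Hence $|\tau(0)-\Lambda(0)|\ge u/8$ on at least half of each cell contained in $[1/2,1]$. These cells have total length at least $1/4$. So $\mathrm{Err}_1\ge u/12$ with probability at least $c$.

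**(c)** Put $u=c_0\min\{\sqrt\delta,N^{-1/2},n^{-1/2}\}$, with $c_0\le1/2$ a small constant. Compare the simulator $N(\theta,1)$ with true value $0$ to the simulator $N(\theta+u,1)$ with true value $-u$. Supply the exact log odds of the first simulator in both cases. Their excess cross entropy is at most $\delta$ for both.

The data have the same law in the two cases. Given the data, the two laws of the simulator outputs have Kullback–Leibler divergence at most $Nu^2/2$, by the chain rule. Their total variation distance is thus at most $1/2$.

On the event $\sqrt n\bar X\in[1/2,1]$, the two values of $\Lambda(0)$ are $-n\bar X^2/2$ and $-n(\bar X-u)^2/2$. They lie in $[-1/2,0]$ and differ by at least $\sqrt n\,u/4$. Any output $\tau(0)$ therefore gives $\mathrm{Err}_n\ge\sqrt n\,u/12$ in at least one case. It follows that the two expected errors sum to at least $c\sqrt n\,u$.

**(d)** Let $G$ be uniform on $\{-1,1\}^{\mathbb N}$. Choose nonzero smooth functions $b_j$, supported in $(1/(j+1),1/j)$, with $\|b_j\|_{C^j}\le2^{-j}$. Put
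$$r_\theta(x)=1+\sum_{j\ge1}b_j(\theta)x_j.$$
This ratio has the stated bounds. Let the classifier's odds omit the $j$th term. Its excess cross entropy is at most $C4^{-j}$, which is at most $\delta$ for large $j$.

Pick $\theta_j$ with $b_j(\theta_j)\ne0$. The classifier's outputs have the same law under $0$ and $\theta_j$, and hence so does $\tau(0)$.

Under $0$, we have $|\Lambda(0)|/n\le\sum_i2^{-i}|\bar x_i|\to0$ in probability, where $\bar x_i$ is the sample mean of coordinate $i$. Under $\theta_j$, there is $a>0$ such that $|\Lambda(0)|\ge an$ with probability tending to one.

Let $p_n=\mathbb P(|\tau(0)|\le an/2)$, which is the same under both laws. The expected truncated error is at least $1-p_n-o(1)$ under $0$, and at least $p_n/2-o(1)$ under $\theta_j$. The larger of the two is at least $1/3-o(1)$. ∎
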